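# Restarts That Keep the Assignment: A Parrondo Paradox for Schöning's Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm Alfa of Wörz and Lorenz adds a random set of resolvents of width at most $w$ to a satisfiable formula and then runs a stochastic local search (SLS) solver. All formulas obtained in this way are equivalent, so a restart may draw new resolvents and keep the current assignment. We ask whether the hardness of the individual formulas controls the runtime under such *warm* restarts. For Schöning's random walk with uniform clause selection, it does not.

Fix $k\ge3$, a width $k\le w\le 2k-3$, and a sampling probability $p\in(0,1)$. We construct two families of $k$-CNF formulas $F$ in $\Theta(n)$ variables for which width-$w$ resolution yields exactly one new clause $R$. In the first, both $F$ and $F\cup\{R\}$ need $2^{\Omega(n)}$ expected flips, even with arbitrary ordinary restarts, while a warm restart every $\tau$ flips gives $O(n+\tau)$. In the second, both formulas need $O(n)$ expected flips, while warm restarts need $2^{\Omega(n/\tau)}$, and this exponent has the largest possible order. Both results hold for all $\tau$ above a constant depending on $k$ and $p$. For the parameters of the original experiments (3-CNF, $w=4$), we prove a weaker, superpolynomial separation in favor of warm restarts.

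## 1 Introduction

Logically equivalent formulas can differ greatly in how long an SLS solver takes to solve them. To study this effect, Wörz and Lorenz [14] introduced the algorithm Alfa. It extends a formula $F$ by a random set $L$ of resolvents and runs an SLS solver on $F\cup L$. The expected runtime, viewed as a function of $L$, is a random variable whose law is called the *hardness distribution*. They gave experimental evidence that this law is long-tailed, and they proved under mild regularity conditions that restarts are useful for long-tailed laws.

They also pointed out a special feature of their setting [14, Section 1.2]. Since the solutions do not depend on $L$, a restart can replace $L$ and continue from the current assignment, so that earlier work is retained. We call this a *warm* restart. A restart that also draws a new assignment is *cold*.

The restart theory used in [14] concerns independent runs and therefore describes cold restarts. This leaves a basic question.

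> Does the hardness distribution say anything about the runtime of Alfa under warm restarts?

Two weak principles seem plausible. If every formula $F\cup L$ is exponentially hard, then switching between them at random should be hard too. If every formula $F\cup L$ is easy from every initial assignment, then switching should be easy. We show that both principles fail for Schöning's random walk algorithm (SRWA).

### 1.1 Our Contributions

In the two main results, $k\ge3$, $k\le w\le 2k-3$, and $p\in(0,1)$ are fixed. This covers 3-CNF formulas with $w=3$ and 4-CNF formulas with $w=4$. The formulas have $2n+O(1)$ variables, and Alfa has only one clause to choose from. The restart period $\tau$ is arbitrary above a constant $\tau_0(k,p)$.

**Warm Restarts Can Be Exponentially Useful.** There are formulas on which every cold strategy needs $2^{\Omega(n)}$ expected flips, even if it may choose $L$ freely. Warm restarts solve them in $O(n+\tau)$ expected flips (Theorem 11).

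The experiments in [14] use $w=4$ and add $|F|/10$ clauses in expectation. For 3-CNF formulas in $N$ variables with these parameters, we separate polynomial time under warm restarts from $2^{\Omega(N^{1/5})}$ under cold restarts (Theorem 12). This lower bound requires $L$ to be sampled as in Alfa.

**Warm Restarts Can Be Exponentially Harmful.** There are formulas for which every extension $F\cup L$ is solved in $O(n)$ expected flips from every assignment, while warm restarts need $2^{\Omega(n/\tau)}$ (Theorem 14). A general upper bound shows that the order $n/\tau$ of the exponent cannot be exceeded (Lemma 13).

Along the way, we show that a single resolvent can turn a linear runtime into an exponential one, and conversely (Corollary 10). The suggestion in [14] that each added clause has a small multiplicative effect therefore does not extend to the worst case.

### 1.2 Related Work and Differentiation

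The journal version [9] of [14] refines the proposed form of the hardness distribution and repeats the remark on keeping the assignment. Its restart theorem, like the classical theory [10], treats independent runs. We know of no earlier runtime analysis of warm restarts for Alfa. We borrow the words *warm* and *cold* from the CDCL literature [15], where a warm restart also keeps the learned clauses. Separations for restarts in backtracking solvers appear in [8].

Cha and Iwama [2] add resolvents during local search, and Anbulagan et al. [1] use resolution as preprocessing. Both studies are experimental. Wei and Selman [13] analyze random walks on chain formulas and accelerate them with implied clauses. Gao, He, and Jiang [4] separate WalkSAT from the Moser–Tardos algorithm on fixed formulas. In Theorem 11, by contrast, no fixed set of admissible resolvents helps. The speedup comes from changing the set.

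That two losing games can combine into a winning one is known as Parrondo's paradox [5]. Mixing search operators is likewise known to outperform each single operator on suitable problems [6, 7]. We take this idea from these works. The difficulty here is that the two processes cannot be designed separately: they are the same algorithm, run on formulas that differ in one redundant clause. Our flow-balance estimates follow the style of fluid analyses of queueing networks [3].

## 2 Preliminaries

In one *flip*, SRWA [11, 12] selects a violated clause uniformly at random and flips a uniformly random variable of that clause. It stops when no clause is violated. We treat restarts as external to SRWA and measure runtime in flips.

On a satisfiable 2-CNF formula in $N$ variables, SRWA needs $O(N^2)$ expected flips from every assignment [11]. That argument is unaffected by adding or removing resolvents during the run, which is why we consider $k\ge3$.

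**Definition 1 ([14]).** Let $\operatorname{Res}^*_w(F)$ be the closure of $F$ under taking resolvents with at most $w$ literals. *Alfa* includes each clause of $\operatorname{Res}^*_w(F)\setminus F$ in a set $L$ independently with probability $p$. It then runs SRWA on $F\cup L$ from a uniformly random assignment.

**Definition 2.**

- Under *warm restarts with period $\tau$*, Alfa replaces $L$ by an independent sample after every $\tau$ flips and keeps the assignment.
- A *cold strategy* performs a sequence of runs. Before each run it picks any $L\subseteq\operatorname{Res}^*_w(F)\setminus F$. It runs SRWA on $F\cup L$ from a fresh uniformly random assignment and may abort at any time after the first flip. Its decisions may depend on the entire history.

**Definition 3.** A family of formulas indexed by $n$ is *easy* if SRWA needs $O(n)$ expected flips from every assignment. It is *hard* if there is a $c>0$ such that, for all large $n$ and all $t$, SRWA started from a uniformly random assignment succeeds within $t$ flips with probability at most $(t+1)^2\,2^{-cn}$.

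Suppose that every run of a cold strategy obeys the last bound, conditionally on the earlier runs. Then the strategy succeeds within $t$ flips with probability at most $(t+1)^3\,2^{-cn}$. Its expected runtime is therefore $2^{\Omega(n)}$.

We use two standard drift estimates.

**Lemma 4.** *Let $(z_i)$ be an adapted process in $[0,n]$ with $|z_{i+1}-z_i|\le\ell$. Its drift at time $i$ is the expectation of $z_{i+1}-z_i$ given the past.*

1. *If the drift is at most $-g<0$ at all times before a stopping time $T$, then $\mathrm E[T]\le n/g$. The same holds if the drift is at least $g$ at all these times.*
2. *Suppose that the drift at time $i$ is at least a number $g_i$ whenever an event $\mathcal E_i$, determined by time $i$, holds. If $g_i+\dots+g_{i+r-1}\ge\gamma\ell r$ with $\gamma>0$, then*
$$\Pr[\mathcal E_i,\dots,\mathcal E_{i+r-1}\text{ hold and }z_{i+r}\le z_i]\le e^{-\gamma^2r/8}.$$

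*Proof.* The first part follows from optional stopping. For the second, subtract the drift from each increment and multiply by the indicator of the corresponding event. This gives martingale differences bounded by $2\ell$. On the displayed event their sum is at most $-\gamma\ell r$, and Azuma's inequality applies. ∎

## 3 Design of the Formulas

The construction has integer parameters $j,m,m',M$ that do not depend on $n$. We put
$$G:=(k-1)^{j+1},\qquad G':=G-k+2,$$
and always require $M\ge k$ and $G/k^3\le m,m'\le2G$. Throughout, $n$ is sufficiently large.

**Variables.** There are two *counters* $X$ and $Y$, each a set of $n$ variables. We write $x$ and $y$ for their numbers of true variables, and $\overline X,\overline Y$ for their sets of negative literals. There is one variable $d$. The remaining $O(1)$ variables are called *signals*:

- a group of $k$ *hub signals* $u_1,\dots,u_k$;
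- a set $Z$ of $m$ groups and a set $Z'$ of $m'$ groups, each group having $k$ signals;
- two signals $v$ and $v'$;
- *pools* $P_1,\dots,P_j$ of size $M^k$, and pools $Q_1,\dots,Q_j,S$ of size $M$.

**Sources.** The formula contains the disjunction of each group of $Z$ and of $Z'$. It also contains
$$A:=u_1\vee\dots\vee u_{k-2}\vee u_{k-1}\vee d,\qquad B:=u_1\vee\dots\vee u_{k-2}\vee u_k\vee\overline d .$$
Their resolvent $R:=u_1\vee\dots\vee u_k$ is left out. All these clauses, including $R$, are called *sources*.

**Links and guards.** Let $c$ be a signal.

- For a set $\Lambda$ of literals, the *link* $c\Rightarrow\Lambda$ consists of all clauses formed by $\overline c$ and $k-1$ distinct literals of $\Lambda$.
- The *guard* $c\Rightarrow_X v$ consists of all clauses formed by $\overline c$, $v$, and $k-2$ distinct literals of $\overline X$. The guard $c\Rightarrow_Yv'$ is defined analogously.

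We call $c$ the *owner* of these clauses. A set to the left of an arrow means that each of its members owns such a link or guard. The formula contains the four chains
$$Z\Rightarrow\overline X,\qquad v\Rightarrow P_1\Rightarrow\dots\Rightarrow P_j\Rightarrow X,$$
$$Z'\Rightarrow_Yv'\Rightarrow Y,\qquad Q_1\Rightarrow\dots\Rightarrow Q_j\Rightarrow\overline Y .$$

**The two types.** The hub is connected in one of two ways.

- *Type $\wedge$:* add $u_i\Rightarrow_Xv$ and $u_i\Rightarrow Q_1$ for all $i$. The pool $S$ is omitted.
- *Type $\vee$:* add $u_1\Rightarrow_Xv$ and $u_1\Rightarrow S\Rightarrow\overline X$, and add $u_i\Rightarrow Q_1$ for $i\ge2$.

The result is a formula $F$ with $2n+O(1)$ variables and $O(n^{k-1})$ clauses, all of width $k$. We write $F_0:=F$ and $F_1:=F\cup\{R\}$, and let $\theta\in\{0,1\}$ indicate which of them is in use.

The idea is as follows. Sources switch signals on. Links and guards contain so many clauses that they pass these signals on almost at once. Hub signals raise $x$ and lower $y$, while $Z$ lowers $x$ and $Z'$ raises $y$. Adding $R$ increases the output of the hub, which can reverse the drift of both counters.

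Every chain that raises a counter passes through a guard. Hence a counter that has died out cannot recover. In type $\wedge$, both counters have to become small. In type $\vee$, the death of either one leads to a solution.

**Lemma 5.** *For both types and $k\le w\le2k-3$, we have $\operatorname{Res}^*_w(F)=F\cup\{R\}$.*

*Proof.* Only $A$ and $B$ contain $d$, and their resolvent is $R$. Let $C,C'\in F\cup\{R\}$ contain $c$ and $\overline c$, respectively, for a variable $c\ne d$. We show that they have no common literal. Their resolvent then has $2k-2>w$ literals.

Suppose that $c$ is a counter variable. Then $C$ consists of a negated owner from $P_j\cup\{v'\}$ and positive counter literals. The clause $C'$ has a different owner and no positive counter literal.

Now let $c$ be a signal, so that $c$ owns $C'$. If $C$ belongs to a guard, then $c\in\{v,v'\}$. In that case the other literals of $C$ are negative and those of $C'$ are positive. Otherwise, the other literals of $C$ are positive signals from the group or pool of $c$, a literal of $d$, or a negated owner different from $c$. None of these occurs in $C'$. ∎

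Both types are satisfiable. Direct inspection gives the following solutions, in which $d$ is arbitrary.

- **(S1)** For both types, set $X$, $Y$, $v$, $v'$, and all $P_i$ to false. Set all other signals to true.
- **(S2)** For type $\vee$, set $X$, $v$, $u_2,\dots,u_k$, and all $P_i$ and $Q_i$ to false. Set $Y$ and all other signals to true.

The next lemma makes precise that signals are passed on quickly. Put $K:=M^k+k$.

**Lemma 6.** *An assignment violates at least $M$ link or guard clauses in each of the following situations.*

1. *$x\ge K$, and a signal of $Z$ is true or, in type $\vee$, $u_1$ is true.*
2. *$K\le y\le n-K$, and a signal of $Z'$ is true.*
3. *$y\ge K$, and a hub signal linked to $Q_1$ is true.*
4. *$K\le x\le n-K$, and a hub signal that owns a guard is true. Here at least $M^k$ such clauses are violated.*

*In particular, every solution has $x<K$, and in type $\wedge$ also $y<K$.*

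*Proof.* Follow the chain from the true signal to the counter. For $u_1$ in situation 1, use the chain through $S$. In situation 3 use the chain through $Q_1$, and in situation 4 the chain through $v$. Take the last signal or pool on this chain that contains a true variable, and let $c$ be such a variable.

The link or guard of $c$ along the chain has $\binom{t}{k-1}$ or $\binom{t}{k-2}$ violated clauses. Here $t$ is either the size of a pool that is entirely false, or a number of false counter literals, which is at least $K$. Since $\binom ti\ge t$ for $1\le i<t$, the bounds follow.

Finally, a solution makes some signal of $Z$ and some hub signal true. ∎

## 4 The Behavior of the Counters

We call $X$ *dead* if $x\le k-3$ and $v$ and all $P_i$ are false. We call $Y$ *dead* if $y\le k-3$ and $v'$ is false. In either case, every clause containing one of the variables just named is satisfied. Therefore a dead counter stays dead, however $\theta$ changes.

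### 4.1 Drift

Define $\alpha_\theta$ and $\beta_\theta$ by the following table.

| | $\alpha_\theta$ | $\beta_\theta$ |
|---|---|---|
| type $\wedge$ | $k-1+\theta k$ | $k-1+\theta k$ |
| type $\vee$ | $1+\theta$ | $k-2+\theta(k-1)$ |

The *nominal speeds* of the counters are the integers
$$\xi_\theta:=G'\alpha_\theta-k(k-1)m,\qquad\eta_\theta:=km'-G\beta_\theta .$$

A *block* consists of $\ell$ consecutive flips, and we put $D:=K+\ell$. For a block with a given initial assignment, let $\Delta x$ and $\Delta y$ be the expected changes of the counters. Let $W_t$ be the number of violated clauses before its $t$-th flip, and let
$$h:=\mathrm E\Big[\sum_{t=1}^{\ell}1/W_t\Big].$$

**Lemma 7.** *There are $c_1,c_2>0$ depending only on $k$ with the following property. Given $j,m,m'$, one can choose $M$ and $\ell$ independently of $n$ so that the following holds for every block with constant $\theta$. The conditions refer to the start of the block.*

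- *(a) If $x>D$, then $k\Delta x\le(\xi_\theta+\frac12)h$.*
- *(b) If $D<x<n-D$, and in type $\vee$ also $y>D$, then $k\Delta x\ge(\xi_\theta-\frac12)h$.*
- *(c) If $D<y<n-D$, then $k\Delta y\ge(\eta_\theta-\frac12)h$.*
- *(d) If $y>D$, and $X$ is dead (type $\wedge$) or $x>D$ (type $\vee$), then $k\Delta y\le(\eta_\theta+\frac12)h$.*
- *(e) In type $\vee$, if $X$ is dead and $D<y<n-D$, then $k\Delta y\ge h$. If instead $Y$ is dead and $x>D$, then $k\Delta x\le-h$.*

*In each case, the block meets no solution and $c_1\ell/G\le h\le c_2\ell/G$.*

*Proof.* **Step 1: the sources.** The clauses $A$ and $B$ are never violated together, and one of them is violated whenever all hub signals are false. We count them as a single source. This source and, if $\theta=1$, the clause $R$ are the *hub sources*.

Call a source *live* if, throughout the block, it is violated or at least $M$ clauses are violated. In expectation, every source is selected at most $h$ times, and every live source at least $h-\ell/M$ times. A counter changes by at most $\ell$ in a block, so Lemma 6 shows:

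- the sources of $Z$ are live if $x>D$;
- the sources of $Z'$ are live if $D<y<n-D$;
- the hub sources are live in cases (b) and (d).

In every case some source is live, so no solution is met.

In case (b), consider the links of those hub signals that also own a guard. They contain at most $kM^{k-1}$ clauses and can be violated only when $W_t\ge M^k$. They are therefore selected at most $k\ell/M$ times in expectation.

**Step 2: flow balance.** For a literal $\lambda$, let $\nu(\lambda)$ be the expected number of selections of clauses containing $\lambda$. All literals of a selected clause are false, and each is flipped with probability $1/k$. Hence every variable $c$ satisfies
$$\nu(c)-\nu(\overline c)=k\cdot\mathrm E[\text{change of }c]\in[-k,k].\tag{1}$$

We write $\approx$, $\lesssim$, and $\gtrsim$ for relations that hold up to an additive error bounded in terms of $k,j,M$ only. We name the expected numbers of selections as follows:

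- $\rho$ for $A$ and $B$ together, and $\rho_R$ for $R$;
- $\sigma$ and $\sigma'$ for the sources of $Z$ and $Z'$;
- $a$ for the guards of hub signals;
- $b$ for the links from hub signals to $Q_1$;
- $s$ for the link $u_1\Rightarrow S$, with $s=0$ in type $\wedge$.

Applying (1) to the hub signals gives
$$\begin{aligned}
&\text{type }\wedge:&& a+b\approx(k-1)\rho+k\rho_R,\\
&\text{type }\vee:&& a+s\approx\rho+\rho_R,\qquad b\approx(k-2)\rho+(k-1)\rho_R .
\end{aligned}\tag{2}$$

Next we sum (1) over each stage of each chain. Up to $\approx$, this yields the following numbers of selections.

| Owner | $v$ | $P_i$ | $Q_i$ | $S$ | $Z$ | $Z'$ | $v'$ |
|---|---|---|---|---|---|---|---|
| Selections | $a$ | $(k-1)^ia$ | $(k-1)^ib$ | $(k-1)s$ | $k\sigma$ | $k\sigma'$ | $k\sigma'$ |

A link into a counter has $k-1$ counter literals per clause, and a guard has $k-2$ negative ones. Summing the equality in (1) over $X$ and over $Y$ thus gives
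$$k\Delta x\approx G'a-k(k-1)\sigma-(k-1)^2s,\qquad k\Delta y\approx k\sigma'-Gb.\tag{3}$$
Put $\Gamma:=\sum_{i=0}^j(k-1)^i\in[G/k,G]$. Adding up all selections gives
$$\ell\approx\rho+\rho_R+(k+1)\sigma+(2k+1)\sigma'+ks+(1+\Gamma)a+\Gamma b.\tag{4}$$

**Step 3: the size of $h$.** We have $\rho,\rho_R\le h$ and $\sigma,\sigma'\le2Gh$. By (2), also $a,b,s\lesssim2kh$. Hence (4) gives $h\ge c_1\ell/G$ once $\ell$ is large.

If the sources of $Z$ or of $Z'$ are live, then $\ell\ge(G/k^3)(h-\ell/M)$. This leaves case (d) in type $\wedge$. There $a=0$ and the hub sources are live, so (2) and (4) give $\ell\gtrsim\Gamma(k-1)(h-\ell/M)$. For $M\ge G$ and large $\ell$, both inequalities imply $h\le c_2\ell/G$.

**Step 4: the drifts.** Step 1 and (2) give the following bounds.

- (a) $a\lesssim\alpha_\theta h$, $\ \sigma\ge m(h-\ell/M)$, and $s\ge0$.
- (b) $a\gtrsim\alpha_\theta(h-\ell/M)-k\ell/M$, $\ \sigma\le mh$, and $s\le k\ell/M$.
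- (c) $b\lesssim\beta_\theta h$ and $\sigma'\ge m'(h-\ell/M)$.
- (d) $b\gtrsim\beta_\theta(h-\ell/M)$ and $\sigma'\le m'h$.

For (e), first let $X$ be dead. Then $a=0$, and $s\approx0$ because the links of $S$ are never selected. By (2), $\rho\approx\rho_R\approx b\approx0$, while $\sigma'\ge m'(h-\ell/M)$. Now let $Y$ be dead. Then the links of $Q_j$ are never selected, so $b\approx0$. By (2), $\rho\approx\rho_R\approx a\approx0$, while $\sigma\ge m(h-\ell/M)$.

Substituting into (3) proves each claimed inequality with a slack of at least $h/2$, up to an error of $C(k)\,G\ell/M+C(k,j,M)$. Choose $M$ to be a large multiple of $G^2$, and then choose $\ell$ large. The error is then below $c_1\ell/(2G)\le h/2$. ∎

From now on, $M$ and $\ell$ are chosen as in Lemma 7. We may assume $c_1\le1$.

### 4.2 Small Counters

**Lemma 8.** *For every sequence of values of $\theta$, each of the following happens within $O(1)$ flips with probability $\Omega(1)$.*

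1. *If $x,y\le D$, or if the type is $\vee$, $x\le D$, and $y\ge n-D$, then a solution is found.*
2. *If a counter is at most $D$, then it dies or a solution is found.*

*Proof.* In the first part, the assignment is at Hamming distance $O(1)$ from (S1) or (S2). Each flip reduces the distance to a fixed solution with probability at least $1/k$.

For the second part, call an assignment *clean* if it violates no link or guard. There are only $O(1)$ sources. From an assignment that is not clean, the next flip therefore sets a true owner to false with probability $\Omega(1)$. There are only $O(1)$ signals. So with probability $\Omega(1)$, the walk becomes clean within $O(1)$ flips without changing a counter.

Let $x\le D$. By the first part we may assume $y>D$. In a clean assignment, $v$ and all $P_i$ are false, since otherwise the last true stage of their chain would own a violated link. Thus $X$ is dead unless $x\ge k-2$.

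If $x\ge k-2$, then every hub signal is false. Indeed, a true one would violate its guard or fall under Lemma 6(3). Hence $A$ or $B$ is violated, and the next flip sets $u_1$ to true with probability $\Omega(1)$. After this flip, $O(1)$ clauses are violated, including a clause of the guard of $u_1$. The following flip therefore decreases $x$ with probability $\Omega(1)$. At most $D$ repetitions of this procedure, followed by a final cleaning, kill $X$.

Let $y\le D$. In a clean assignment $v'$ is false, so $Y$ is dead unless $y\ge k-2$. In that case all signals of $Z'$ are false. With probability $\Omega(1)$, one flip sets such a signal to true and the next flip decreases $y$ through its guard. We repeat as before. ∎

### 4.3 Runs on a Fixed Formula

**Proposition 9.** *Let $\theta\in\{0,1\}$.*

1. *In type $\wedge$, $F_\theta$ is hard if $\xi_\theta>0$ or $\eta_\theta>0$.*
2. *In type $\wedge$, $F_\theta$ is easy if $\xi_\theta<0$ and $\eta_\theta<0$.*
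3. *In type $\vee$, $F_\theta$ is easy if $\xi_\theta<0$ or $\eta_\theta<0$.*

*Proof.* We cut the run into blocks and observe the counters at block boundaries. Put $\delta:=c_1/(2kG)$. The nominal speeds are integers, so each application of Lemma 7 below gives a drift of magnitude at least $\delta\ell$.

(1) Except with probability $2^{-\Omega(n)}$, both counters start above $n/3$. By Lemma 6, both are below $K$ in every solution. Consider a counter with positive nominal speed.

A *crossing* is an interval of at least $n/(10\ell)$ blocks, each starting with this counter in $(n/8,n/4]$, over which the counter decreases in total. A successful run with such a start contains a crossing. To find it, take the first boundary at which the counter is at most $n/8$, and go back to the boundary following the last earlier one at which it exceeded $n/4$.

By Lemma 7(b) or (c), the drift in this range is at least $\delta\ell$. By Lemma 4(2), a given interval is a crossing with probability $2^{-\Omega(n)}$. The first $t$ flips contain at most $t^2$ intervals, which proves hardness.

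For the other two parts, it suffices to show that a solution is found within $O(n)$ flips with probability $\Omega(1)$ from every assignment. Repetition then bounds the expectation. Each drift phase below takes $O(n)$ flips with probability at least $1/2$, by Lemma 4(1) and Markov's inequality. If a solution appears early, we are done.

(2) By Lemma 7(a), $x$ falls to $D$ or below. Then $X$ dies with probability $\Omega(1)$ by Lemma 8(2). By Lemma 7(d), $y$ then falls to $D$ or below, and Lemma 8(1) applies.

(3) While both counters exceed $D$, the one with negative nominal speed has negative drift by Lemma 7(a) or (d). So some counter falls to $D$ or below, and it dies with probability $\Omega(1)$. Now apply Lemma 7(e). If $X$ is dead, then $y$ reaches a value outside $(D,n-D)$. If $Y$ is dead, then $x$ falls to $D$ or below. In both cases Lemma 8(1) applies. ∎

We now choose the parameters. Changing $m$ by one changes $\xi_\theta$ by $k(k-1)$, and changing $m'$ by one changes $\eta_\theta$ by $k$. We can therefore place any one of $\xi_0,\xi_1$, and independently any one of $\eta_0,\eta_1$, in either $[1,k^2]$ or $[-k^2,-1]$. For large $j$, the resulting $m$ and $m'$ lie in $[G/k^3,2G]$. Moreover, in both types
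$$\xi_1-\xi_0\ge G',\qquad\eta_0-\eta_1\ge G.\tag{5}$$

**Corollary 10.** *For every $k\ge3$, there are $k$-CNF formulas $F$ in $2n+O(1)$ variables, with a resolvent $R$ of width $k$, such that $F$ is hard and $F\cup\{R\}$ is easy. There are also such formulas for which $F$ is easy and $F\cup\{R\}$ is hard.*

*Proof.* Use type $\wedge$ with large $j$. For the first claim, take $m=G$ and $\eta_0\in[1,k^2]$. Then $\xi_1<0$ and $\eta_1<0$. For the second, take $m'=\lceil G/k\rceil$ and $\xi_1\in[1,k^2]$. Then $\xi_0<0$ and $\eta_0<0$. Now apply Proposition 9. ∎

To analyze warm restarts, we must compare the sizes of the drifts. Put
$$q:=\min\{p,1-p\},\qquad\kappa:=\frac{c_1}{4k},\qquad\varepsilon:=\frac{2kc_2}{G}.$$
In Lemma 7(a)–(d), a nominal speed of absolute value at least $G/2$ gives a drift bound of magnitude at least $\kappa\ell$. One of absolute value at most $k^2$ gives a bound of magnitude at most $\varepsilon\ell$. Since $\kappa$ does not depend on $j$, we can fix $j$ so large that the choices above are admissible and
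$$\varepsilon\le\kappa q/8,\qquad G'-k^2\ge G/2.$$
Once $m,m',M,\ell$ are fixed, we put $\tau_0:=\ell\,\lceil16/(\kappa q)\rceil$.

## 5 Warm Restarts Can Be Exponentially Useful

**Theorem 11.** *Let $k\ge3$, $k\le w\le2k-3$, and $p\in(0,1)$. There are a constant $\tau_0$ and satisfiable $k$-CNF formulas $F$ in $2n+O(1)$ variables with $\operatorname{Res}^*_w(F)=F\cup\{R\}$ such that the following holds.*

1. *Both $F$ and $F\cup\{R\}$ are hard. Every cold strategy needs $2^{\Omega(n)}$ expected flips.*
2. *For every $\tau\ge\tau_0$ and every initial assignment, Alfa with warm restarts of period $\tau$ needs $O(n+\tau)$ expected flips.*

*All constants depend only on $k$ and $p$.*

*Proof.* Take type $\wedge$ with $\xi_1,\eta_0\in[1,k^2]$. By (5), we have $\xi_0,\eta_1\le-G/2$. The first claim follows from Lemma 5, Proposition 9(1), and the remark after Definition 3.

For the second claim, start from any assignment at the beginning of a period. Split each period into $r:=\lfloor\tau/\ell\rfloor$ blocks and a remainder of fewer than $\ell$ flips. Stop at the first block or period boundary with $x\le D$. Let $J$ be the number of periods begun before then, truncated at an arbitrary finite value.

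Call a period *favorable* if $\theta=0$. By Lemma 7(a), the drift of $x$ per block is at most $-\kappa\ell$ in favorable periods and at most $\varepsilon\ell$ in the others.

Whether a period is begun is independent of its own value of $\theta$. So in expectation at least $q\,\mathrm E[J]$ favorable periods are begun, and all but at most one of them are completed. Summing the expected increments of $x$ gives
$$0\le n-\kappa\ell r\,(q\,\mathrm E[J]-1)+\varepsilon\ell r\,\mathrm E[J]+\ell\,\mathrm E[J].$$
Since $\varepsilon\le\kappa q/8$ and $1/r\le\kappa q/16$, it follows that
$$\tfrac12\kappa q\,\ell r\,\mathrm E[J]\le n+\kappa\ell r .$$
As $\ell r\le\tau\le2\ell r$, we obtain $\tau\,\mathrm E[J]=O(n+\tau)$, uniformly in the truncation. By Markov's inequality and Lemma 8(2), within $O(n+\tau)$ flips $X$ dies or a solution is found with probability $\Omega(1)$.

A dead counter stays dead, so we may wait for the next period. We then repeat the argument for $y$, using Lemma 7(d) and calling $\theta=1$ favorable. With probability $\Omega(1)$, we reach $y\le D$ within $O(n+\tau)$ further flips, and Lemma 8(1) yields a solution.

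Thus $O(n+\tau)$ flips succeed with probability $\Omega(1)$ from every assignment. Repetition proves the claim. ∎

Lemma 5 does not cover 3-CNF formulas with $w=4$. For these we obtain a weaker statement, in which the cold strategy has to use the sampler of Alfa.

**Theorem 12.** *Let $w=4$, and let $p$ be such that $\mathrm E|L|=|F|/10$. There is an infinite family of satisfiable formulas $F$ in $N$ variables, with clauses of width at most 3, such that the following holds.*

1. *Every cold strategy that samples $L$ afresh for each run as in Alfa needs $2^{\Omega(N^{1/5})}$ expected flips.*
2. *Alfa with warm restarts of a suitable period $\tau=\Theta(N^4)$ needs $O(N^6)$ expected flips.*

*Proof.* By Corollary 10, there is a hard 3-CNF formula $H$ such that $H\cup\{R\}$ is easy. Let $F$ consist of $n$ disjoint copies of $H$ and a disjoint implication chain $\overline{e_1}\vee e_2,\ \overline{e_2}\vee e_3,\dots$ on $n^5$ variables. Then $N$ and $|F|$ are both $\Theta(n^5)$.

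Resolution does not mix these components. The chain has $\Theta(n^{10})$ resolvents, all of width two, and each copy of $H$ has $O(n^4)$ of width at most four. Hence $p=\Theta(n^{-5})$. A given copy receives no clause with probability $1-O(1/n)$, and it receives exactly its clause $R$ with probability $\Omega(n^{-5})$. For fixed $L$, the flips within one component form a run of SRWA on that component.

In a cold run, some copy receives no clause, except with probability $2^{-\Omega(n)}$. The first such copy must be solved. The run therefore succeeds within $t$ flips with probability at most $(t+1)^2\,2^{-\Omega(n)}$. This proves the first claim.

Under warm restarts a solved component stays solved, because it implies all its resolvents. There are $O(n^{10})$ clauses in total, so each flip goes to a given unsolved component with probability $\Omega(n^{-10})$. A copy that receives exactly $R$ needs $O(n)$ expected flips of its own. The chain with any of its resolvents needs $O(n^{10})$ by [11].

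Take $\tau=Cn^{20}$ with a large constant $C$. In each period, each unsolved component is then solved with probability $\Omega(n^{-5})$. All $n+1$ components are solved after $O(n^6)$ periods in expectation, which amounts to $O(n^{26})=O(N^6)$ flips. ∎

## 6 Warm Restarts Can Be Exponentially Harmful

We first bound the harm that warm restarts can do on an arbitrary formula.

**Lemma 13.** *Suppose that Alfa samples a set $L$ with probability $\pi>0$, and that SRWA solves $F\cup L$ within $T$ flips with probability at least $1/2$ from every assignment. Then warm restarts of period $\tau$ need at most $2(T+\tau)\,\pi^{-\lceil T/\tau\rceil}$ expected flips.*

*Proof.* Divide the periods into groups of $\lceil T/\tau\rceil$. A group contains at most $T+\tau$ flips. With probability $\pi^{\lceil T/\tau\rceil}$ it uses $L$ throughout, and it then succeeds with probability at least $1/2$. ∎

For constant $\pi$ and $T=O(n)$, this bound is $O(n+\tau)\cdot2^{O(n/\tau)}$. Its proof simply waits until the restarts leave the formula unchanged for long enough. The next theorem shows that the exponent is nevertheless of the right order.

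**Theorem 14.** *Let $k\ge3$, $k\le w\le2k-3$, and $p\in(0,1)$. There are constants $\tau_0,c,C>0$ and satisfiable $k$-CNF formulas $F$ in $2n+O(1)$ variables with $\operatorname{Res}^*_w(F)=F\cup\{R\}$ such that the following holds.*

1. *Both $F$ and $F\cup\{R\}$ are easy.*
2. *For every $\tau\ge\tau_0$, Alfa with warm restarts of period $\tau$, started from a uniformly random assignment, has expected runtime between $c\,2^{cn/\tau}$ and $C(n+\tau)\,2^{Cn/\tau}$.*

*Proof.* Take type $\vee$ with $\xi_0,\eta_1\in[-k^2,-1]$. By (5), we have $\xi_1,\eta_0\ge G/2$. The first claim follows from Lemma 5 and Proposition 9(3), and the upper bound from Lemma 13.

For the lower bound we may assume that $n/\tau$ exceeds a large constant, since otherwise it holds for small $c$. Cut the run into consecutive blocks without regard to the periods. Except with probability $2^{-\Omega(n)}$, both counters start above $n/3$. Every solution has $x<K$, so a successful run has a first block boundary with $\min\{x,y\}\le n/8$. As in Proposition 9, one counter then has a crossing in which both counters exceed $n/8$ at the start of every block.

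Fix a counter and an interval of $r\ge n/(10\ell)$ blocks. Call a period *rising* if $\theta=1$ in the case of $X$, and if $\theta=0$ in the case of $Y$. Condition on the values of $\theta$ in all periods. Consider a block that starts with the counter in $(n/8,n/4]$ and the other counter above $n/8$. By Lemma 7(b) or (c), and trivially in the last case below, its drift is at least
$$g_i:=\begin{cases}\kappa\ell&\text{if block $i$ lies within a rising period,}\\-\varepsilon\ell&\text{if it lies within another period,}\\-\ell&\text{if it meets two periods.}\end{cases}$$

Put $\mu:=r\ell/\tau\ge n/(10\tau)$. The interval contains at least $\mu-2\ge3\mu/4$ complete periods. Each is rising independently with probability at least $q$. By Hoeffding's inequality, at least $q\mu/2$ of them are rising, except with probability $2^{-\Omega(n/\tau)}$.

Each complete period contains at least $\tau/\ell-2\ge3\tau/(4\ell)$ whole blocks. So outside the exceptional event, at least $3qr/8$ blocks lie within rising periods. At most $\mu+1\le2r\ell/\tau\le\kappa qr/8$ blocks meet two periods. Summing over the interval gives
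$$\sum_ig_i\ge\Big(\frac38-\frac18-\frac18\Big)\kappa q\,\ell r=\frac{\kappa q}{8}\,\ell r .$$

By Lemma 4(2), the interval is then such a crossing with conditional probability $2^{-\Omega(n)}$. Its unconditional probability of being one is thus $2^{-\Omega(n/\tau)}$. We take a union bound over both counters and the at most $t^2$ intervals in the first $t$ flips. The run succeeds within $t$ flips with probability at most $(t+1)^2\,2^{-\Omega(n/\tau)}$, and the lower bound follows. ∎

In particular, for $\tau_0\le\tau\le n$, the expected runtime on these formulas is polynomial exactly when $\tau=\Omega(n/\log n)$.

## 7 Conclusion

For SRWA, the hardness distribution of Alfa does not determine the runtime under warm restarts, even up to a polynomial. The distribution can be supported on exponential values while warm restarts take linear time. It can also be supported on linear values while warm restarts take exponential time. Neither kind of restart can therefore replace the other. A solver can guard against both effects at a factor of two by alternating flips between a warm and a cold copy of Alfa.

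Our formulas are crafted and the constants are large, so the results make no prediction for the instance families tested in [14]. We have not treated periods below $\tau_0$. We also do not know whether the separations of Theorems 11 and 14, stated for all admissible sets $L$, persist when $w\ge2k-2$, where every direct resolvent is available.

Finally, our flow balance uses the fact that SRWA flips all variables of a clause equally often. An extension to solvers such as probSAT would need a different argument.
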